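\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\defeq}{\triangleq}
\newcommand{\Rhat}{\hat{R}_n}
\newcommand{\lstab}{\gamma_{loss}}
\newcommand{\msstab}{\gamma_{ms}}
\newcommand{\sigin}{\hat{\sigma}_{n,in}}
\newcommand{\sigout}{\hat{\sigma}_{n,out}}
\newcommand{\todist}{\stackrel{d}{\to}}
\newcommand{\toprob}{\stackrel{p}{\to}}
\newcommand{\toL}[1]{\stackrel{L^{#1}}{\to}}

\title{A Short Proof of the Cross-validation Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the central limit theorem of Bayle, Bayle, Janson, and Mackey for $k$-fold cross-validation under loss stability. One telescoping sum and one identity for commuting projections handle all dependence among the held-out losses. The proof allows any number of folds and order-dependent learning algorithms, and it lowers the constant in the underlying finite-sample bound from $3/2$ to the optimal value $1$. A single further lemma gives the consistency of both accompanying variance estimators, the second under an added hypothesis that we show cannot be dropped.
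\end{abstract}

\section{Introduction}\label{sec:intro}

A run of cross-validation (CV) \cite{stone,geisser} returns one held-out loss for each of $n$ datapoints. It is tempting to treat these losses as an independent sample and to report the usual normal confidence interval around their mean. The losses are dependent, however, because each point helps to train the rules on which most other points are scored. Bayle, Bayle, Janson, and Mackey \cite{bbjm} proved that the interval is nevertheless asymptotically exact for the $k$-fold test error when the learning algorithm is sufficiently stable. Their main result is a central limit theorem (CLT) that places no restriction on the number of folds, on the symmetry of the algorithm, or on the growth of the variance. We show that this result, in the same generality, has a proof of about half a page.

\paragraph{Our contributions}
We state the CLT in Sec.~\ref{sec:clt} and the finite-sample bound behind it in Sec.~\ref{sec:stab}. Their proofs occupy Apps.~\ref{app:clt} and~\ref{app:lin}. Apart from basic facts of probability, the only result we quote is Lindeberg's theorem. The key lemma makes no reference to folds and needs neither a double resampling argument nor a Hoeffding expansion. In Sec.~\ref{sec:ci} we complete the justification of the confidence interval by writing both variance estimators of \cite{bbjm} as squared lengths of projected vectors. This replaces two separate analyses with one lemma. It also reveals that one of the two consistency theorems needs an extra hypothesis for order-dependent algorithms.

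\paragraph{Related work}
Earlier CLTs for CV are due to Dudoit and van der Laan \cite{dudoit} and Austern and Zhou \cite{austern}. The idea of bounding covariances between folds by stability goes back to Kale et al.\ \cite{kale} and Kumar et al.\ \cite{kumar}. Lei \cite{lei} streamlines the CLT of \cite{bbjm} under stronger assumptions. Recent works analyze the variance of CV \cite{oconnell,luo} and of general doubly centered sums \cite{nguyen} through the Hoeffding decomposition. Sec.~\ref{sec:comp} compares these arguments with ours.

The ingredients of our proof are known. We take the decomposition of the losses, and the plan of expanding the square of the remainder, from \cite{bbjm}. Our telescoping sum is the usual martingale proof \cite[Sec.~3.1]{blm} of the Efron--Stein inequality \cite{efron,steele}. Our projection identity is one term of the trace formula for the discrete divergence of Decreusefond and Halconruy \cite[Thm.~2.9]{dh}. Our contribution is to show that these two facts suffice.

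\paragraph{Notation}
We write $[n]\defeq\{1,\dots,n\}$, and $\todist$, $\toprob$, $\toL{p}$ stand for the usual modes of convergence as $n\to\infty$. For random variables, $\|\cdot\|_p$ is the $L^p$ norm, $\|\cdot\|\defeq\|\cdot\|_2$, and $\langle U,V\rangle\defeq\E[UV]$. For vectors, $|\cdot|$ is the Euclidean length. Given an integrable function $f$ of independent variables $Z_1,\dots,Z_n$, we let $\E_l f$ be the result of integrating out $Z_l$, and we set $D_lf\defeq f-\E_lf$ and $\E_A\defeq\prod_{l\in A}\E_l$ for $A\subseteq[n]$. These operators commute by Fubini's theorem, and on $L^2$ they are orthogonal projections.

\section{The Central Limit Theorem for Cross-validation}\label{sec:clt}

Let $Z_0,Z_1,Z_2,\dots$ be i.i.d.\ datapoints. Partition $[n]$ into $k\ge2$ folds $B_1',\dots,B_k'$ of equal size, where $k$ may vary with $n$. The vector $B_j$ lists the $m\defeq n(1-1/k)$ indices outside $B_j'$ in any fixed order, and $Z_{B_j}$ lists the corresponding points. Let $h_n(z,z_{1:m})$ be the loss at $z$ after training on $z_{1:m}=(z_1,\dots,z_m)$, with $h_n(Z_0,Z_{1:m})$ integrable. For $i\in B_j'$, put
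\[
L_i\defeq h_n(Z_i,Z_{B_j})\qquad\text{and}\qquad r_i\defeq\E[L_i\mid Z_{B_j}]=\E_iL_i .
\]
The \emph{$k$-fold cross-validation error} is $\Rhat\defeq\frac1n\sum_iL_i$, and the \emph{$k$-fold test error} is $R_n\defeq\frac1n\sum_ir_i$.

\subsection{Decomposing the held-out losses}

Let $\bar h_n(z)\defeq\E[h_n(z,Z_{1:m})]$ and $\sigma_n^2\defeq\Var(\bar h_n(Z_0))$. Define the linear terms $\xi_i$ and the remainders $g_i$, whose dependence on $n$ we suppress, by
\begin{equation}\label{eq:decomp}
\xi_i\defeq\bar h_n(Z_i)-\E[\bar h_n(Z_0)]\qquad\text{and}\qquad L_i=r_i+\xi_i+g_i .
\end{equation}
The vector $r$ is constant on each fold, and the $\xi_i$ are i.i.d.\ with mean $0$ and variance $\sigma_n^2$. Applying $\E_i$ and $\E[\,\cdot\mid Z_i]$ to the decomposition shows that the remainders are \emph{doubly centered}:
\begin{equation}\label{eq:center}
\E_ig_i=0\qquad\text{and}\qquad\E[g_i\mid Z_i]=0 .
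\end{equation}
CV is \emph{asymptotically linear} when their total is negligible, that is, when
\begin{equation}\label{eq:lin}
\frac1{\sigma_n\sqrt n}\sum_{i=1}^ng_i\toprob0 .
\end{equation}
Whenever we divide by $\sigma_n$, we assume that $0<\sigma_n<\infty$.

\subsection{From loss stability to asymptotic normality}

\begin{definition}[Stability {\cite{kale,kumar,bbjm}}]
For $a\in[m]$, let $\Delta_ah$ be the change in $h(Z_0,Z_{1:m})$ when $Z_a$ is replaced by an independent copy, and let $h'(z,z_{1:m})\defeq h(z,z_{1:m})-\E[h(Z_0,z_{1:m})]$. The \emph{mean-square}, \emph{loss}, and \emph{fourth-moment} stabilities are
\[
\msstab(h)\defeq\frac1m\sum_{a=1}^m\E[(\Delta_ah)^2],\qquad
\lstab(h)\defeq\msstab(h'),\qquad
\gamma_4(h)\defeq\frac1m\sum_{a=1}^m\E[(\Delta_ah)^4].
\]
\end{definition}

The following statement is the main result of \cite{bbjm}, where it is divided between Thms.~1 and~2.

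\begin{theorem}[Asymptotic normality of $k$-fold CV]\label{thm:clt}
Suppose that the sequence $(\bar h_n(Z_0)-\E[\bar h_n(Z_0)])^2/\sigma_n^2$ is uniformly integrable (UI) and that $\lstab(h_n)=o(\sigma_n^2/n)$. Then
\[
\frac{\sqrt n}{\sigma_n}(\Rhat-R_n)\todist\mathcal N(0,1).
\]
The stability assumption may be replaced by \eqref{eq:lin}, and in that case any function of a single datapoint may serve as $\bar h_n$ in \eqref{eq:decomp}, in $\sigma_n^2$, and in the UI condition.
\end{theorem}

App.~\ref{app:clt} deduces Thm.~\ref{thm:clt} from Lindeberg's theorem and the bound of the next section.

\section{Asymptotic Linearity by Projection}\label{sec:stab}

\subsection{A sharp bound on the remainder}

\begin{theorem}[Sharp approximate linearity]\label{thm:lin}
For every $n$, $k$, and $h_n$ as in Sec.~\ref{sec:clt},
\[
\Var\Big(\frac1{\sqrt n}\sum_{i=1}^ng_i\Big)\le n\Big(1-\frac1k\Big)\lstab(h_n)
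\qquad\text{and}\qquad
\max_i\|g_i\|^2\le\frac m2\,\lstab(h_n).
\]
In particular, \eqref{eq:lin} holds in $L^2$ when $\lstab(h_n)=o(\sigma_n^2/n)$.
\end{theorem}

The first inequality is \cite[Thm.~2]{bbjm} with its factor $3/2$ removed. App.~\ref{app:sharp} shows that the sample mean attains both bounds for all $n$ and $k$.

We prove Thm.~\ref{thm:lin} in App.~\ref{app:lin}. The idea is that $g_i$ lies in the range of $D_i$ and $g_l$ lies in the range of $D_l$. These projections commute, so they may trade places inside an inner product:
\[
\langle g_i,g_l\rangle=\langle D_ig_i,D_lg_l\rangle=\langle D_lg_i,D_ig_l\rangle .
\]
For $l\ne i$, the variable $D_lg_i$ is the effect of the $l$-th point on the $i$-th centered loss, which is what loss stability measures.

\subsection{Comparison with prior proofs}\label{sec:comp}

The original proof \cite[App.~C]{bbjm} groups the remainders by fold and distinguishes three kinds of index pairs. For points in different folds, it resamples each point inside the other's training set, checks that three mixed expectations vanish, applies the Cauchy--Schwarz and Jensen inequalities, and factors a double average. For the diagonal it quotes a conditional Efron--Stein inequality. In our proof, the display above and $2xy\le x^2+y^2$ replace the whole off-diagonal analysis, and the diagonal bound is derived directly.

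Ignoring the folds also avoids a difficulty. The original calculation equates the average of $\E[(\Delta_ah_n')^2]$ over the positions occupied by one fold with its average over all $m$ positions. These can differ when $h_n$ is asymmetric, although the step can be repaired by first summing over folds. Only the full average appears in our proof.

Lei \cite[Thm.~4.3]{lei} also argues through approximate linearity and the Efron--Stein inequality. That version assumes a symmetric algorithm and stability of the uncentered loss, so it does not give Thm.~\ref{thm:clt} in full.

The other known route is the Hoeffding decomposition. The CV analyses \cite{oconnell,luo} use it for symmetric algorithms. Nguyen-Cung and Nguyen \cite[Sec.~4.2]{nguyen} use it without symmetry to bound the second moment of a doubly centered sum. They assume worst-case sensitivities, but their method adapts to loss stability and then yields the same constant as Thm.~\ref{thm:lin}, so the improved constant is implicit in their work. On that route one constructs $2^n$ orthogonal components for each $g_i$, determines which survive \eqref{eq:center}, expresses the stability in terms of them, and compares the two sides subset by subset. The components are themselves built from the commuting projections $D_l$. We use the commutation once and skip the construction.

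Little more can be removed, since Thm.~\ref{thm:lin} contains the Efron--Stein inequality up to a factor of $2$. To see this, take $Z_i=(\epsilon_i,W_i)$ with independent uniform signs $\epsilon_i$ and $h_n(Z_0,Z_{1:m})=\epsilon_0f(W_{1:m})$. The first bound then reads $\Var(f)\le\sum_a\E[(\Delta_af)^2]$. Our key lemma adds one display to the textbook proof of that inequality.

\section{Confidence Intervals from Projected Losses}\label{sec:ci}

Let $q_\alpha$ be the standard normal $\alpha$-quantile. By Thm.~\ref{thm:clt} and Slutsky's lemma, the interval $\Rhat\pm q_{1-\alpha/2}\hat\sigma_n/\sqrt n$ covers $R_n$ with probability tending to $1-\alpha$ as soon as $\hat\sigma_n^2/\sigma_n^2\toprob1$. One-sided intervals and tests follow in the same way. With $\bar L_j$ the mean loss on fold $j$, the two estimators studied in \cite{bbjm} are
\[
\sigin^2\defeq\frac1{n-k}\sum_{j=1}^k\sum_{i\in B_j'}(L_i-\bar L_j)^2
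\qquad\text{and}\qquad
\sigout^2\defeq\frac1n\sum_{i=1}^n(L_i-\Rhat)^2 .
\]
Each is a multiple of $|\Pi L|^2$ for an orthogonal projection $\Pi$ of $\R^n$. Since projections do not increase length, the bounds on the individual $g_i$ carry over to the estimators. This gives both parts of \cite[Thm.~4]{bbjm}.

\begin{theorem}[Consistency of the within-fold estimator]\label{thm:in}
Let $k<n$. Under the UI and loss stability assumptions of Thm.~\ref{thm:clt}, $\sigin^2/\sigma_n^2\toL{1}1$. If instead $\E[\xi_1^4]=o(n\sigma_n^4)$ and $\gamma_4(h_n')=o(\sigma_n^4/n^2)$, then $\sigin^2/\sigma_n^2\toL{2}1$.
\end{theorem}

The original proof \cite[App.~I]{bbjm} invokes a weak law for triangular arrays, the de la Vall\'ee Poussin criterion, and a moment inequality from the entropy method \cite{bblm}. Ours, in App.~\ref{app:in}, replaces the first two by one truncation and the third by the binomial expansion of a fourth power.

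The estimator $\sigout^2$ also covers leave-one-out CV, but it is sensitive to the order of the training points. We call the training sets \emph{aligned} if, for each $j<k$, the vector $B_j$ is obtained from $B_k$ by overwriting the indices of fold $j$ with those of fold $k$ and leaving all other entries in place.

\begin{theorem}[Consistency of the all-pairs estimator]\label{thm:out}
Under the UI and loss stability assumptions of Thm.~\ref{thm:clt}, $\sigout^2/\sigma_n^2\toL{1}1$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\msstab(h_n)=o(k\sigma_n^2/n)$, and either $h_n$ is symmetric in its training points or the training sets are aligned;
\item[(b)] $\msstab(h_n)=o(\sigma_n^2/n)$.
\end{enumerate}
\end{theorem}

Thm.~\ref{thm:out}, proved in App.~\ref{app:out}, recovers \cite[Thm.~5]{bbjm} for symmetric algorithms, for aligned training sets, and for bounded $k$. That theorem is stated with the rate in (a) and no condition on symmetry or order. App.~\ref{app:counter} shows that it fails in that generality. Thms.~\ref{thm:clt}--\ref{thm:in} need no such condition.

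\section{Conclusion and Future Work}

The CV central limit theorem under loss stability follows from Lindeberg's theorem, a telescoping sum, and the commutation of two projections. We have not revisited the alternative conditional variance criterion for \eqref{eq:lin} in \cite[Thm.~3]{bbjm}, whose proof is already elementary. It would be interesting to find an equally short route to higher moments of the remainder sum, for which \cite{nguyen} uses interpolation. It would also be useful to have a leave-one-out variance estimator that is consistent at the rate in Thm.~\ref{thm:out}(a) for every ordering.

\section*{Broader Impact}

A shorter proof makes this guarantee easier to teach and to check. Practitioners who pair $\sigout^2$ with an order-dependent algorithm and many folds should align their training sets.

\appendix

\section{Proof of Thm.~\ref{thm:clt}: Asymptotic normality of $k$-fold CV}\label{app:clt}

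Lindeberg's theorem \cite[Thm.~27.2]{billingsley} states that $n^{-1/2}\sum_{i=1}^nY_{n,i}\todist\mathcal N(0,1)$ if each row $Y_{n,1},\dots,Y_{n,n}$ is i.i.d.\ with mean $0$ and variance $1$, and $\E[Y_{n,1}^2\mathbf 1\{Y_{n,1}^2>\varepsilon n\}]\to0$ for all $\varepsilon>0$. The UI assumption gives this condition for $Y_{n,i}=\xi_i/\sigma_n$. For any choice of $\bar h_n$, \eqref{eq:decomp} gives
\[
\frac{\sqrt n}{\sigma_n}(\Rhat-R_n)=\frac1{\sigma_n\sqrt n}\sum_{i=1}^n\xi_i+\frac1{\sigma_n\sqrt n}\sum_{i=1}^ng_i ,
\]
so the claim follows from \eqref{eq:lin} and Slutsky's lemma. Under the stability assumption, Thm.~\ref{thm:lin} supplies \eqref{eq:lin}. \qed

\section{Proof of Thm.~\ref{thm:lin}: Sharp approximate linearity}\label{app:lin}

We first prove a more general statement, in which there are no folds and the datapoints need not share a distribution.

\begin{lemma}[Doubly centered sums]\label{lem:sum}
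Let $g_1,\dots,g_n$ be integrable functions of independent variables $Z_1,\dots,Z_n$ that satisfy \eqref{eq:center}, and suppose that each $v_i\defeq\sum_{l\ne i}\|D_lg_i\|^2$ is finite. Then
\[
\|g_i\|^2\le v_i\qquad\text{and}\qquad\Big\|\sum_{i=1}^ng_i\Big\|^2\le2\sum_{i=1}^nv_i .
\]
\end{lemma}

\begin{proof}
For integrable $f$ and $A\subseteq[n]$, revealing the variables in $A$ one at a time gives the telescoping sum
\begin{equation}\label{eq:tele}
f-\E_Af=\sum_{l\in A}\E_{\{a\in A:\,a>l\}}D_lf,
\qquad\text{whence}\qquad
\|f-\E_Af\|^2\le\sum_{l\in A}\|D_lf\|^2 .
\end{equation}
The inequality holds because the summands are martingale increments, hence orthogonal, and averaging does not increase the norm. With $f=g_i$ and $A=[n]\setminus\{i\}$ we have $\E_Af=0$, so $\|g_i\|^2\le v_i$.

Next, $D_ig_i=g_i$ for every $i$, and the operators $D_i$ are self-adjoint and commute. For $l\ne i$, therefore,
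\[
\langle g_i,g_l\rangle=\langle D_ig_i,D_lg_l\rangle=\langle D_lg_i,D_ig_l\rangle\le\tfrac12\|D_lg_i\|^2+\tfrac12\|D_ig_l\|^2 .
\]
Thus the diagonal and the off-diagonal parts of $\sum_{i,l}\langle g_i,g_l\rangle$ are each at most $\sum_iv_i$.
\end{proof}

To deduce Thm.~\ref{thm:lin}, assume $\lstab(h_n)<\infty$, fix $i\in B_j'$, and note that $g_i=h_n'(Z_i,Z_{B_j})-\xi_i$. For $l\ne i$, let $g_i^{\backslash l}$ be $g_i$ with $Z_l$ replaced by an independent copy. Given the other datapoints, $g_i$ and $g_i^{\backslash l}$ are i.i.d., so $\|D_lg_i\|^2=\frac12\|g_i-g_i^{\backslash l}\|^2$. The difference $g_i-g_i^{\backslash l}$ has the law of $\Delta_ah_n'$ if $l$ is the $a$-th entry of $B_j$, and it vanishes if $l\notin B_j$. Hence $v_i=\frac m2\lstab(h_n)$. Since the $g_i$ have mean zero, Lemma~\ref{lem:sum} gives both bounds and the $L^2$ convergence. \qed

\section{Loss of Sample Mean: equality in Thm.~\ref{thm:lin}}\label{app:sharp}

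The following is a variant of \cite[Example~1]{bbjm}.

\begin{example}[Loss of sample mean]
Let $Z_0\sim\mathcal N(0,1)$ and $h_n(z,z_{1:m})=(z-\frac1m\sum_az_a)^2$. Then both bounds of Thm.~\ref{thm:lin} are equalities.
\end{example}

\begin{proof}
Here $h_n'(z,z_{1:m})=z^2-1-\frac2mz\sum_az_a$, so $\lstab(h_n)=8/m^2$. For $i\in B_j'$ we have $g_i=-\frac2mZ_i\sum_{l\in B_j}Z_l$ and $\|g_i\|^2=4/m$. Moreover, $\sum_ig_i$ equals $-4/m$ times the sum of the $nm/2$ orthonormal products $Z_iZ_l$ with $i<l$ in different folds. Its variance is therefore $8n/m=nm\lstab(h_n)$.
\end{proof}

\section{Proof of Thm.~\ref{thm:in}: Consistency of the within-fold estimator}\label{app:in}

Both consistency theorems rest on the next lemma.

\begin{lemma}[Projected variance estimates]\label{lem:proj}
For each $n$, let $\Pi$ be a deterministic $n\times n$ orthogonal projection matrix with constant diagonal and rank $\nu\ge n/2$. Suppose either that $p=1$ and $\xi_1^2/\sigma_n^2$ is UI, or that $p=2$ and $\E[\xi_1^4]=o(n\sigma_n^4)$. If $e$ is a random vector in $\R^n$ with $\frac1n\sum_i\|e_i\|_{2p}^2=o(\sigma_n^2)$, then
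\[
\frac{|\Pi(\xi+e)|^2}{\nu\sigma_n^2}\toL{p}1 .
\]
\end{lemma}

\begin{proof}
Rescale so that $\sigma_n=1$, and put $s\defeq|\Pi\xi|/\sqrt\nu$ and $t\defeq|\Pi(\xi+e)|/\sqrt\nu$. The diagonal entries of $\Pi$ equal $\nu/n$, so
\[
s^2=\frac1n\sum_i\xi_i^2+\frac2\nu\sum_{i<l}\Pi_{il}\,\xi_i\xi_l .
\]
The products $\xi_i\xi_l$ are orthonormal and $\sum_{i,l}\Pi_{il}^2=\nu$, so the last term has second moment at most $2/\nu$. The first term has mean $1$. If $p=2$, its variance is at most $\E[\xi_1^4]/n\to0$. If $p=1$, we split each $\xi_i^2$ according to whether it exceeds $M=n^{1/4}$ and bound the truncated average by its standard deviation, which gives
\[
\Big\|\frac1n\sum_i\xi_i^2-1\Big\|_1\le\frac M{\sqrt n}+2\,\E[\xi_1^2\mathbf 1\{\xi_1^2>M\}]\to0 .
\]
In both cases $s^2\toL{p}1$. Finally, $|t-s|\le|e|/\sqrt\nu$, so $\|t-s\|_{2p}^2\le\frac2n\sum_i\|e_i\|_{2p}^2\to0$, and
\[
\|t^2-s^2\|_p\le\|t-s\|_{2p}\,\big(\|t-s\|_{2p}+2\|s\|_{2p}\big)\to0 .\qedhere
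\]
\end{proof}

Now let $\Pi$ subtract from each coordinate the mean over its fold. Its diagonal is constant, and its rank is $\nu=n-k\ge n/2$ because $k$ is a proper divisor of $n$. Since $\Pi r=0$, we have $\sigin^2=|\Pi(\xi+g)|^2/\nu$. The $L^1$ claim follows from Lemma~\ref{lem:proj} with $e=g$ and the second bound of Thm.~\ref{thm:lin}.

For the $L^2$ claim we must bound $\|g_i\|_4$. Let $U,V\in L^4$ satisfy $\E[V\mid U]=0$, and write $u=\|U\|_4$ and $v=\|V\|_4$. H\"older's inequality and $4uv^3\le2u^2v^2+2v^4$ give
\[
\E[(U+V)^4]\le u^4+6u^2v^2+4uv^3+v^4\le(u^2+4v^2)^2 .
\]
That is, $\|U+V\|_4^2\le\|U\|_4^2+4\|V\|_4^2$, a weaker form of an inequality of Rio \cite{rio}. We apply it to one increment at a time in the martingale sum \eqref{eq:tele} for $g_i$. Because $D_lg_i=\E[g_i-g_i^{\backslash l}\mid Z_{1:n}]$, the Jensen and Cauchy--Schwarz inequalities yield
\[
\|g_i\|_4^2\le4\sum_{l\ne i}\|D_lg_i\|_4^2\le4\sum_{a=1}^m\|\Delta_ah_n'\|_4^2\le4m\sqrt{\gamma_4(h_n')}=o(\sigma_n^2).
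\]
Lemma~\ref{lem:proj} with $p=2$ completes the proof. \qed

\section{Proof of Thm.~\ref{thm:out}: Consistency of the all-pairs estimator}\label{app:out}

Let $\Pi$ subtract the mean of all coordinates, so that $\nu=n-1$. For any random scalar $c$, we have $\sigout^2=\frac1n|\Pi(\xi+e)|^2$ with $e_i=g_i+r_i-c$. Write $\rho_j\defeq\E[h_n(Z_0,Z_{B_j})\mid Z_{B_j}]$ for the value of $r$ on fold $j$. By Lemma~\ref{lem:proj} and Thm.~\ref{thm:lin}, it suffices to choose $c$ so that
\begin{equation}\label{eq:goal}
\frac1k\sum_{j=1}^k\|\rho_j-c\|^2=o(\sigma_n^2).
\end{equation}
Resampling as in App.~\ref{app:lin} and applying Jensen's inequality to the average over $Z_0$, we find that $\sum_{l\in B_j}\|D_l\rho_j\|^2\le\frac m2\msstab(h_n)$ for every $j$.

In case (b), let $c$ be the common mean of the $\rho_j$. By \eqref{eq:tele}, each summand in \eqref{eq:goal} is at most $\frac m2\msstab(h_n)=o(\sigma_n^2)$.

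In case (a), we may assume that the training sets are aligned, since reordering them does not affect a symmetric $h_n$. Take $c=\rho_k$. For $j<k$, the variables $\rho_j$ and $\rho_k$ are i.i.d.\ given the data outside folds $j$ and $k$. Hence, by \eqref{eq:tele},
\[
\sum_{j<k}\|\rho_j-\rho_k\|^2=2\sum_{j<k}\|\rho_k-\E_{B_j'}\rho_k\|^2\le2\sum_{l\in B_k}\|D_l\rho_k\|^2\le m\,\msstab(h_n)=o(k\sigma_n^2),
\]
which is \eqref{eq:goal}. \qed

\section{Alternating Sum: zero loss stability, inconsistent all-pairs estimator}\label{app:counter}

Two leave-one-out training sets differ in one point as sets, but they can differ in many positions as vectors. The next example exploits this.

\begin{example}[Alternating sum]
Let $Z_0\sim\mathcal N(0,1)$ and $k=n$, list each training set in increasing order of index, and take
\[
h_n(z,z_{1:m})=z+\frac1{\sqrt m}\sum_{a=1}^m(-1)^az_a .
\]
Then $\sigma_n^2=1$, the UI condition holds, $\lstab(h_n)=0$, and $\msstab(h_n)=2/m=o(k\sigma_n^2/n)$. However, $\E[\sigout^2]\to5/3$, so $\sigout^2/\sigma_n^2$ does not converge to $1$ in $L^1$.
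\end{example}

\begin{proof}
The first claims hold because $h_n'(z,z_{1:m})=\bar h_n(z)=z$ and $\Delta_ah_n\sim\mathcal N(0,2/m)$. When $Z_i$ is held out, each later point moves down one position, so
\[
L_i=Z_i+\frac1{\sqrt m}\Big(\sum_{l<i}(-1)^lZ_l-\sum_{l>i}(-1)^lZ_l\Big).
\]
Fix $i<i'$. In $L_{i'}-L_i$, the coefficients of $Z_i$ and $Z_{i'}$ have absolute value $1+O(n^{-1/2})$, those of the points strictly between them have absolute value $2/\sqrt m$, and all others vanish. Therefore
\[
\E[\sigout^2]=\frac1{n^2}\sum_{i<i'}\E[(L_{i'}-L_i)^2]
=\frac1{n^2}\sum_{i<i'}\Big(2+\frac{4(i'-i)}n+O(n^{-1/2})\Big)\to1+\frac46=\frac53 .\qedhere
\]
\end{proof}

\end{document}
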